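# EXPONENTIAL LOWER BOUNDS FOR ALL GRADIENT-GUIDED METHODS OF CONCAVE MAXIMIZATION ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

Von Hohenbalken's algorithm maximizes $cx+m(xVx)^{1/2}$, $m<0$, $V$ positive definite, on a polytope by means of finitely many linear programs. Call a method gradient-guided if it starts as that algorithm does, takes each later linear objective to be a gradient at a convex combination of earlier solutions, and returns such a combination. We show that whenever $m^2\le cV^{-1}c$ and the dimension $n\ge4$ is even, there is a polytope with at most $2n$ facets on which every such method must generate all $2^n$ extreme points.

The threshold is sharp. If $m^2>cV^{-1}c$, a number of well-chosen linear programs that is independent of the polytope suffices, provided that the polytope avoids the origin and each program delivers its whole optimal face. Under the same conventions we find the worst case in every fixed dimension $n\ge3$, up to constant factors.

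A second example forces $2^d/3$ linear programs for a smooth, strongly concave objective, with dimension, number of facets and condition number all $O(d^2)$. Both examples have very long coefficients. They exclude strongly polynomial bounds, but not bounds polynomial in the length of the data.

**1.** This paper asks how many linear programs are needed to solve

$$\max_{x\in X}\{f(x)\equiv cx+m(xVx)^{1/2}\},\qquad m<0,\quad V\text{ positive definite},\tag{1}$$

where $X\subset\mathbf R^n$ is a polytope. Von Hohenbalken [17] gave a finite algorithm for (1) and for pseudoconcave quadratics. It alternates between a linear program, whose objective is the current gradient, and maximizations over the extreme points found so far.

Much in that algorithm can be varied. One may keep all extreme points, take other steps, or evaluate the gradient at a more informative point of their convex hull. We bound what all such variations together can achieve. The answer depends on

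$$\rho=(cV^{-1}c)^{1/2}/|m|,$$

the best ratio of mean to standard deviation, divided by the risk aversion $|m|$.

For $\rho\ge1$ and $n\ge3$, nothing improves in the worst case on listing all extreme points (Theorem 3.2). For $\rho<1$ and $0\notin X$, a run with $O(n\log(2/(1-\rho)))$ linear programs always exists, and the logarithm is necessary (Theorem 4.4 and Corollary 4.5). Concave quadratics admit runs of length $2n+3$ (Theorem 4.3). Smoothness and moderate conditioning alone do not guarantee short runs (Theorem 5.2).

The closest earlier lower bounds concern particular rules. De Loera, Haddock and Rademacher [7] showed that Wolfe's nearest point method [18] is exponential under one insertion rule. Disser and Mosis [9] did so for several others, including the original linear programming rule. Their instances have data of polynomial length, which ours do not. Their objective is quadratic, however, so by Theorem 4.3 their instances do admit short runs in our sense.

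The bounds of Jaggi [12] and Lan [14] cover whole classes of methods, but they are proved on simplices and do not exceed the dimension. Pokutta [16] bounds the rates of closely related "hull-based" methods on smooth sets. Bach, Disser, Huiberts and Mosis [3] defeat all pivot rules of the active-set method, but for the maximization of a convex function. We know of no earlier superpolynomial bound for all gradient-guided methods with a concave objective and few facets.

Our first polytope is a deformed product in the sense of Amenta and Ziegler [2], and its extreme points project onto a parabola, as in [3]. We need them in geometric progression, and obtain this from a hyperbolic form of the reflections of Ben-Tal and Nemirovski [5] and Kaibel and Pashkovich [13]. The idea of placing exponentially many scales in a small system of inequalities appears in the work of Allamigeon, Benchimol, Gaubert and Joswig [1] on interior point methods.

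*Notation.* Inner products are written by juxtaposition, $\|\cdot\|$ is the Euclidean norm, and $\alpha_+=\max\{\alpha,0\}$. The gradient of $f$ at $x$ is $f_x$. The face of $X$ on which the linear function $gx$ is largest is $F(g)$. Convex and conical hulls are denoted by conv and cone.

**2.** This section states the scheme to which the bounds apply. As in [17], the initial objective is $g^0=c$ for the function (1), and $g^0=f_0$ for a function differentiable everywhere.

**The scheme**

*Initial step.* Set $Z^1=F(g^0)$ and $t=1$.

*Basic step 1.* If $Z^t$ contains a maximizer of $f$ on $X$, stop.

*Basic step 2.* Choose any $x^t\in Z^t$ at which $f$ is differentiable, and set
$$Z^{t+1}=\operatorname{conv}\bigl(Z^t\cup F(f_{x^t})\bigr).$$
Increase $t$ by one and return to basic step 1.

Let $N(f,X)$ be the least $t$ at which the scheme can stop. Every gradient-guided method solves at least $N(f,X)$ linear programs, whatever its memory, tie-breaking, randomization or knowledge of $X$. With the stated start, this covers the algorithm of [17], the Frank–Wolfe method [10] with any step lengths in $[0,1]$ and with away steps among stored points, Holloway's method [11], and Wolfe's method [18]. It does not cover methods that solve other linear programs, for instance over proper faces of $X$.

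An upper bound on $N(f,X)$ asserts only that a short run exists when whole optimal faces are delivered. It limits lower bounds of the present kind, but does not supply an algorithm.

**Lemma 2.1.** *If $f$ is concave and differentiable on $X$, then $N(f,X)$ is at most the number of extreme points of $X$.*

**Proof.** Let $x^t$ maximize $f$ on $Z^t$, so that $f_{x^t}(z-x^t)\le0$ for $z\in Z^t$. If $x^t$ is not a maximizer on $X$, then $f_{x^t}(v-x^t)>0$ for $v\in F(f_{x^t})$. Each step therefore adds an extreme point. ∎

The scheme is invariant under invertible linear changes of variables. Taking $|m|V^{1/2}x$ as the new variable, we may write (1) as

$$f(x)=cx-\|x\|,\qquad \|c\|=\rho,\qquad f_x=c-x/\|x\|.\tag{2}$$

**3.** The lower bound for (1) needs a polytope with few facets whose extreme points occupy very many scales. For real $\tau,\sigma$ and $\xi\in\mathbf R^2$ put

$$h(\tau)=(2^\tau,2^{-\tau}),\qquad L_\sigma(\xi)=2^{-\sigma}\xi_1+2^\sigma\xi_2 .$$

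Then $L_\sigma(h(\tau))$ is a strictly increasing function of $|\tau-\sigma|$.

Fix an even $k\ge4$ and set $\xi^0=h(1)$. Let $Y_d$ be the set of $(\xi^1,\dots,\xi^d)\in\mathbf R^{2d}$ that satisfy, for $i=1,\dots,d$ and with $\ell=2k^{i-1}$,

$$\begin{aligned}
L_{j\ell}(\xi^i)&\ge L_\ell(\xi^{i-1}), && j=1,3,\dots,k-1,\\
L_{j\ell}(\xi^i)&\ge L_0(\xi^{i-1}), && j=2,4,\dots,k-2,\\
L_{k\ell/2}(\xi^i)&\le L_{k\ell/2}(\xi^{i-1}).
\end{aligned}\tag{3}$$

These are $dk$ inequalities.

**Lemma 3.1.** *$Y_d$ is the convex hull of $k^d$ points with positive coordinates. Their last blocks $\xi^d$ are $h(1),h(3),\dots,h(2k^d-1)$.*

**Proof.** Consider (3) for one $i$, with $\xi^{i-1}=\lambda h(s)$, where $\lambda>0$ and $0<s<\ell$. For $j=0,\dots,k-1$ let

$$\tau_j=j\ell+s\quad(j\text{ even}),\qquad \tau_j=(j+1)\ell-s\quad(j\text{ odd}).$$

The points $\lambda h(\tau_j)$ lie in this order on a branch of a hyperbola, so they are the vertices of a convex $k$-gon.

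For $1\le j\le k-1$, the numbers $\tau_{j-1}$ and $\tau_j$ are the two nearest to $j\ell$. Their distance from it is $\ell-s$ for odd $j$ and $s$ for even $j$. The numbers $\tau_0$ and $\tau_{k-1}$ are the two farthest from $k\ell/2$, at distance $k\ell/2-s$. Hence (3) consists exactly of the edge inequalities of the $k$-gon. Moreover, its $j$th vertex is $T_j\xi^{i-1}$, where $T_j$ is a diagonal or antidiagonal matrix independent of $\lambda$ and $s$.

Now assume the lemma for $i-1$; for $i=1$ only the point $\xi^0$ is involved. Every point of $Y_{i-1}$ has a last block of the form just considered. Since $Y_i$ is convex, it is the convex hull of the $k$ images of $Y_{i-1}$ obtained by appending $T_j\xi^{i-1}$. As $s$ runs through the odd integers in $(0,\ell)$, the $\tau_j$ run once through those in $(0,k\ell)$. ∎

**Theorem 3.2.** *Let $n\ge3$, $d=\lfloor n/2\rfloor$, $k\ge4$ even, and $M=k^d$. Let $f$ be any function (1) with $\rho\ge1-16^{-M}$. Then there is a polytope $X\subset\mathbf R^n\setminus\{0\}$, with at most $dk$ facets and exactly $M$ extreme points, such that*

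$$N(f,X)=M.$$

*Moreover, in every run and for every $t<M$, all $x\in Z^t$ satisfy $f(x)<4^{M-t}\max_Xf<0$.*

**Proof.** Use the form (2), and rotate so that $c=(c_1,0,c_3,0,\dots,0)$ with $c_1=\min\{\rho,1\}$. Write $\xi^d=(\alpha,\beta)$, and let $X$ be the image of $Y_d$ under

$$x=\alpha^{-1}(1,\beta,\varepsilon\xi^1,\dots,\varepsilon\xi^{d-1}),$$

with a zero appended if $n$ is odd. For $\varepsilon>0$ this is an injective projective map whose denominator is positive on $Y_d$. So $X$ has at most $dk$ facets and is the convex hull of points

$$v^j=(a_j,a_j^2,\varepsilon\omega^j),\qquad a_j=2^{1-2j},\qquad j=1,\dots,M,$$

where $\omega^j$ does not depend on $\varepsilon$. All are extreme, because they project to distinct points of a parabola. Also $x_1>0$ on $X$.

Put $S^j=\operatorname{conv}\{v^1,\dots,v^j\}$. We claim that for small $\varepsilon$ we have $f<0$ on $X$ and

$$c(v^j-v^i)>0\qquad (i>j),\tag{4}$$
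$$f_x(v^{j+1}-v^i)>0\qquad (x\in S^j,\ i>j+1),\tag{5}$$
$$f(x)<4^{M-j}f(v^M)\qquad (x\in S^j,\ j<M).\tag{6}$$

These are finitely many strict inequalities between continuous functions of $\varepsilon$ and of the weights that represent $x$. The weights range over compact sets, so it suffices to treat $\varepsilon=0$.

Then (4) is clear. A point $x\in S^j$ has $x_1\ge a_j$ and $s\equiv x_2/x_1\in[a_j,\frac12]$. With $\nu=(1+s^2)^{1/2}$,

$$-f(x)=x_1(\nu-c_1)>0.$$

For $j<M$, the first factor is at least $4^{M-j}$ times its value at $v^M$, and the second strictly exceeds its value there. This gives (6).

For (5), compute

$$\nu f_x(v^{j+1}-v^i)=(a_{j+1}-a_i)\bigl[(\nu-1)-(1-c_1)\nu-s(a_{j+1}+a_i)\bigr].$$

Since $\nu\le\frac32$, we have $\nu-1=s^2/(1+\nu)\ge\frac25s^2$. Next, $1-c_1\le a_M^2/4\le s^2/64$, so $(1-c_1)\nu\le\frac1{16}s^2$. Finally, $a_{j+1}+a_i\le\frac5{16}s$. The bracket is therefore at least $(\frac25-\frac38)s^2>0$, and the claim is proved.

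By (4), $Z^1=S^1$. By (5), $Z^t\subset S^t$ implies $Z^{t+1}\subset S^{t+1}$. Now (6) gives the last assertion of the theorem and $N(f,X)\ge M$. Lemma 2.1 gives equality. ∎

For even $n$ and $k=4$ we obtain at most $2n$ facets and $2^n$ linear programs. If $f(x)=x_1-\|x\|$, no change of variables is needed, and $X$ lies in the nonnegative orthant, as it does in [17].

**Remark 3.3.** Inequalities (4) and (5) are preserved under positive combinations. The bound therefore survives if each objective may be any nonzero nonnegative combination of $c$ and gradients at points of $Z^t$. It also survives if arbitrarily many such programs are solved in parallel and counted as one.

**Remark 3.4.** For the ratios $x_1/\|x\|$ and $-x_2/x_1$, the gradient at $\varepsilon=0$ is a positive multiple of $(s,-1,0,\dots,0)$. So (5) again holds for small $\varepsilon$, and $v^M$ is better than every point of $S^{M-1}$. Starting from $v^1$, at least $M-1$ further linear programs are needed. This applies in particular to Dinkelbach's method [8].

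**4.** We now show that short runs exist for quadratics, and for (1) when $\rho<1$. Two lemmas are needed. The first selects the point $x^t$. It is a coincidence argument in the manner of Browder [6].

**Lemma 4.1.** *Let $Z\subset X$ be a nonempty polytope on which $f_x$ is continuous. To each $v\in X$ assign a convex, possibly empty set $U(v)\subset Z$, such that*

(a) *for each $z\in Z$, the set $\{v\in X:z\in U(v)\}$ is open in $X$;*

(b) *$x\notin U(v)$ whenever $x\in Z$ and $v\in F(f_x)$.*

*Then there are $x\in Z$ and $v\in F(f_x)$ with $U(v)=\emptyset$.*

**Proof.** The set $W=\bigcup_{x\in Z}F(f_x)$ is a finite union of faces, hence compact. If the assertion fails, finitely many sets $O_i=\{v:z^i\in U(v)\}$ cover $W$. Add $O_0=X\setminus W$, with an arbitrary $z^0\in Z$.

Take a partition of unity $(\beta_i)$ on $X$ subordinate to this cover, and put $\pi(v)=\sum_i\beta_i(v)z^i$. Then $\pi:X\to Z$ is continuous, and $\pi(v)\in U(v)$ for $v\in W$.

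The correspondence $v\mapsto F(f_{\pi(v)})$ on $X$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $v$. This point lies in $W$, so $\pi(v)\in U(v)$, contrary to (b). ∎

The second lemma extends the classical fact that at most $2n$ nonzero vectors in $\mathbf R^n$ have pairwise nonpositive inner products.

**Lemma 4.2.** *Let $b^1,\dots,b^T\in\mathbf R^n$ be nonzero, let $K^t=\operatorname{cone}\{b^1,\dots,b^t\}$ with $K^0=\{0\}$, and let $P$ be the nearest point map onto $K^T$. Suppose that $g,g'\in\mathbf R^n$ satisfy $\|Pg\|+\|Pg'\|\le\frac12$ and*

$$yb^t\le(gb^t)_++(g'b^t)_+\qquad\text{for all $t$ and all unit vectors }y\in K^{t-1}.\tag{7}$$

*Then $T\le8n$. If $g=g'=0$, then $T\le2n$.*

**Proof.** Normalize the $b^t$ to unit length. Let $\eta_t$ be the right side of (7), and let $\eta=(\eta_1,\dots,\eta_T)$.

For $q\in\mathbf R^n$ let $q^t$ be its nearest point in $K^t$, so that $\|q^t\|^2+\|q-q^t\|^2=\|q\|^2$. Put $s_t=((q-q^{t-1})b^t)_+$. Since $q^{t-1}+s_tb^t\in K^t$, we get $\|q^t\|^2\ge\|q^{t-1}\|^2+s_t^2$. Hence $\sum_ts_t^2\le\|Pq\|^2$ and $\|q^{t-1}\|\le\|Pq\|$.

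By (7), $(qb^t)_+\le s_t+\eta_t\|Pq\|$. The triangle inequality yields

$$\Bigl(\sum_t(qb^t)_+^2\Bigr)^{1/2}\le\|Pq\|\,(1+\|\eta\|).\tag{8}$$

Taking $q=g$ and $q=g'$ gives $\|\eta\|\le\frac12(1+\|\eta\|)$, so $\|\eta\|\le1$. Now square (8) and sum over the $2n$ signed coordinate vectors $q$. The result is $T\le2n(1+\|\eta\|)^2$, which gives both assertions. ∎

**Theorem 4.3.** *If $f$ is a concave quadratic, then $N(f,X)\le2n+3$ for every polytope $X\subset\mathbf R^n$.*

**Proof.** Let $-H$ be the Hessian and $x^*$ a maximizer. For $v\in F(f_x)$ we have $f_x(v-x^*)\ge0\ge f_{x^*}(v-x^*)$, and so $(x-x^*)H(v-x^*)\le0$.

At each step apply Lemma 4.1 with $U(v)=\{z\in Z^t:(z-x^*)H(v-x^*)>0\}$. The resulting vectors $H^{1/2}(v-x^*)$ have pairwise nonpositive inner products, so one of the first $2n+1$ vanishes. For that $v$ we have $f_v=f_{x^*}$, and one more step adds the face $F(f_{x^*})$, which contains $x^*$. ∎

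**Theorem 4.4.** *Let $f$ be of the form (1), and let the origin be outside the polytope $X$ or an extreme point of it. Let $x^*$ be a maximizer with $f(x^*)\ne0$, and put*

$$\kappa=(1+\rho)\,|m|\,(x^*Vx^*)^{1/2}/|f(x^*)|\ \ge1.$$

*Then $N(f,X)\le56n(4+\ln\kappa)$. If $\rho<1$ and $0\notin X$, the hypotheses hold and $\kappa\le(1+\rho)/(1-\rho)$.*

**Proof.** Use the form (2). The last sentence follows from $-f(x)\ge(1-\rho)\|x\|$.

Write $Z$ for the current set $Z^t$, and $K=\operatorname{cone}Z$. The origin never enters $Z$. Indeed, if $f(x^*)<0$, then $0\notin X$. If $f(x^*)>0$, every objective $g$ used has $gx^*\ge f(x^*)>0$, so $F(g)$ lies in the convex set $X\setminus\{0\}$.

Put $e=x^*/\|x^*\|$, and decompose every vector as $z=z_0e+\bar z$ with $\bar z\perp e$. It suffices to achieve $e\in K$. Then $Z$ contains a point with gradient $f_{x^*}$, and one more step adds $x^*$.

For $x\in Z$, $u=x/\|x\|$ and $v\in F(f_x)$, the optimality of $v$ and of $x^*$ gives

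$$(u-c)(v-x^*)\le0\le(e-c)(v-x^*).\tag{9}$$

Thus $(u-e)v\le(u-e)x^*\le0$, that is,

$$xv\le\|x\|v_0,\qquad\text{or equivalently}\qquad \bar x\bar v\le(\|x\|-x_0)v_0.\tag{10}$$

Lemma 4.1 therefore applies to $U(v)=\{z\in Z:zv>\|z\|(v_0)_+\}$. It provides a step that adds a point $v$ with

$$zv\le\|z\|(v_0)_+\qquad\text{for all $z$ in the preceding cone }K.\tag{11}$$

The first two of three stages use such steps.

*Stage 1.* Take $8n+1$ steps. The points $v$ satisfy (7) with $g=e$ and $g'=0$, so Lemma 4.2 forces $\|Pe\|>\frac12$. Hence $K$ contains a unit vector $y$ with $y_0>\frac12$. The convex set

$$C=\{a\perp e:\ e+a\in K\}$$

then contains the point $\bar y/y_0$, of norm less than $\sqrt3$.

*Stage 2.* By (11) and Lemma 4.2, at most $2n$ steps of this stage have $v_0\le0$. Call the others regular. A regular step adds $b=\bar v/v_0$ to $C$. Taking $z=e+a$ in (11), we find for every $a$ in the preceding set $C$ that

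$$ab\le(1+\|a\|^2)^{1/2}-1\le\tfrac12\|a\|^2.$$

Let $w\in C$ have norm $\lambda>0$. We claim that after $8n$ further regular steps, $C$ contains a point of norm at most $\lambda\sqrt3/2$. Write the points added by these steps as $w+d^t$. Then

$$ad^t\le\tfrac12(\|a-w\|^2-\lambda^2)\qquad\text{for all $a$ in $C$ before step }t.\tag{12}$$

In particular $wd^t\le-\lambda^2/2$. Every convex combination $y$ of the $d^t$ thus has $-wy\ge\lambda^2/2$ and $\|y\|\ge\lambda/2$. If one of them has $-wy\ge\lambda\|y\|/2$, then $w+\frac\lambda2y/\|y\|$ lies in $C$ and has squared norm at most $\frac34\lambda^2$, as claimed.

Otherwise all of them satisfy $\lambda^2/2\le-wy<\lambda\|y\|/2$. They then have norm greater than $\lambda$, and the projection of $g=-w/\lambda$ on the cone of the $d^t$ has norm at most $\frac12$. For a unit vector $y\in\operatorname{cone}\{d^1,\dots,d^{t-1}\}$, the point $a=w+\lambda y$ therefore lies in $C$ before step $t$, and (12) gives $yd^t\le gd^t$. Lemma 4.2, applied in $e^\perp$, yields $8n\le8(n-1)$. This contradiction proves the claim.

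Put $r=1/(3\kappa)$. After

$$\bigl\lceil\ln(15\sqrt3\,\kappa)/\ln(2/\sqrt3)\bigr\rceil\le24+7\ln\kappa$$

applications of the claim, $C$ contains a point $w$ with $\|w\|\le r/5$.

*Stage 3.* Since $f(x^*)=(c_0-1)\|x^*\|$, we have $|1-c_0|=(1+\rho)/\kappa$. The vector $\gamma=\bar c/(1-c_0)$ thus has norm at most $\kappa$. Let $L=\{z:\|\bar z\|\le rz_0\}$.

For $x\in Z\cap L$ we have $1-u_0\le r^2\le|1-c_0|$, so that

$$\mu\equiv1-(1-u_0)/(1-c_0)\ge0.$$

Direct calculation gives $(u-c)-\mu(e-c)=\bar u-(1-u_0)\gamma$. By (9), therefore,

$$\bar x\bar v\le(\|x\|-x_0)\,\gamma\bar v\qquad(x\in Z\cap L,\ v\in F(f_x)).\tag{13}$$

Now choose the steps by Lemma 4.1 with

$$U(v)=\begin{cases}\{z\in Z:\ \bar z\bar v>0\},&v_0<0,\\ \{z\in Z\cap L:\ \bar z\bar v>(\|z\|-z_0)(\gamma\bar v)_+\},&v_0\ge0.\end{cases}$$

These sets are convex, and (b) follows from (10) and (13). For fixed $z$, the set in (a) is $\{v:v_0<0,\ \bar z\bar v>0\}$, together with $\{v:\bar z\bar v>(\|z\|-z_0)(\gamma\bar v)_+\}$ if $z\in L$. Both are open.

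If a step gives $\bar v=0$, then $v$ is a nonzero multiple of $e$. The multiple is positive, since the origin cannot lie between $v$ and $x^*$. So $e\in K$, and we need only count the steps with $\bar v\ne0$. By Lemma 4.2, at most $2(n-1)$ of them have $v_0<0$.

Consider a step with $v_0\ge0$. Let $y$ be a unit vector in the cone generated by the vectors $\bar v$ of earlier such steps. Then $y+\alpha e\in K$ for some $\alpha\ge0$. The point

$$z=e+w+\tfrac45r(y+\alpha e)\in K$$

has $z_0\ge1$ and $\|\bar z\|\le r$. So $z\in L$ and $\|z\|-z_0\le r^2/2$. A positive multiple of $z$ lies in $Z$, and $U(v)$ is empty, whence

$$(w+\tfrac45ry)\bar v\le\tfrac12r^2(\gamma\bar v)_+ .$$

This gives (7) with $g=-5w/(4r)$ and $g'=\frac58r\gamma$, both of norm at most $\frac14$. There are thus at most $8(n-1)$ such steps, and Stage 3 takes at most $10n$ steps.

With the initial and the final program, the total is at most

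$$1+(8n+1)+2n+8n(24+7\ln\kappa)+10n+1\le56n(4+\ln\kappa).\qquad∎$$

**Corollary 4.5.** *Fix $n\ge3$, and let $f$ be of the form (1). For $p\ge2n$, the largest value of $N(f,X)$ over polytopes $X\subset\mathbf R^n\setminus\{0\}$ with at most $p$ facets is*

$$\Theta\bigl(p^{\lfloor n/2\rfloor}\bigr)\quad\text{if }\rho\ge1,\qquad
\Theta\Bigl(\min\Bigl\{p^{\lfloor n/2\rfloor},\ \log\frac2{1-\rho}\Bigr\}\Bigr)\quad\text{if }\rho<1,$$

*with constants depending only on $n$.*

**Proof.** Let $d=\lfloor n/2\rfloor$. By the upper bound theorem [15], $X$ has $O(p^d)$ extreme points. Lemma 2.1 and Theorem 4.4 give the upper bounds.

For the lower bounds, let $\Lambda=\log_{16}(1/(1-\rho))$, with $\Lambda=\infty$ if $\rho\ge1$, and let $\theta=\min\{p/d,\Lambda^{1/d}\}$. If $\theta<4$, the bound $N\ge1$ suffices. Otherwise Theorem 3.2, with the largest even $k\le\theta$, gives $N\ge(\theta/2)^d$. ∎

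We do not know whether the factor $n$ in Theorem 4.4 must multiply the logarithm.

**5.** The polytope of Section 3 comes close to the origin, where (1) is not differentiable. This section shows that a singularity is not needed for a superpolynomial bound. The objective will be a quadratic form whose matrix changes slowly with the scale. The polytope must now have points on successive scales in well separated directions.

The directions come from the reflected Gray code. For $d=0$ the list consists of the vector $(1)$. For $d\ge1$ and $z=(z_0,\dots,z_{d-1})$ put

$$Az=(z_0,\dots,z_{d-1},-z_0),\qquad Bz=(z_0,\dots,z_{d-2},-z_{d-1},z_0),$$

except that $Bz=(z_0,z_0)$ for $d=1$. The list for $d$ is the image under $A$ of the preceding list, followed by its image under $B$.

By induction, this list $b^1,\dots,b^M$, with $M=2^d$, contains all vectors $(1,\pm1,\dots,\pm1)$. Neighbours differ in one coordinate, and the two ends differ only in the last coordinate. The list generates the cone $D=\{z:|z_j|\le z_0\text{ for all }j\}$.

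The next construction splits a point as in Balas's disjunctive formulation [4], but keeps only one copy of the preceding system.

**Lemma 5.1.** *Let $0<\delta\le1$ and $q\ge2$. There are numbers $1=y_1<\dots<y_M$ with $y_{t+1}\ge qy_t$, and a cone $C$ of pairs $(z,y)\in D\times\mathbf R$, with the following properties.*

(a) *$C$ is the projection of the solution set of $O(d^2+1)$ homogeneous linear constraints in $O(d^2+1)$ variables. These constraints bound every variable in absolute value by $y$, and allow all variables other than $y$ to vanish.*

(b) *$(b^t,y_t)\in C$ for all $t$.*

(c) *If a linear form $\ell$ has $|\ell b^s|\le1$ for all $s$ and $\ell b^s\le0$ for $s<t$, then $\ell z\le\delta z_0+y/y_t$ on $C$.*

**Proof.** For $d=0$ take $0\le z_0\le y$. For $d\ge1$, let $C'$, $D'$ and $y'_t$ belong to the parameters $d-1$, $\delta/2$, $q$. Put

$$Y=y'_{M/2},\qquad Q=4Y/\delta,\qquad R=4qY,$$

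and $y_t=y'_t$, $y_{M/2+t}=RQy'_t$ for $t\le M/2$. Define $C$ by

$$\begin{gathered}
z=Az^A+Bz^B,\qquad z'=z^A+Qz^B,\qquad z^A,z^B\in D',\qquad (z',y')\in C',\\
y\ge y'+3QY\beta,\qquad y\ge R(y'-Y\alpha),
\end{gathered}$$

where $\alpha=z^A_0$ and $\beta=z^B_0$. This adds $O(d)$ variables and constraints. Since $y\ge y'\ge\alpha+Q\beta\ge z_0$, property (a) follows.

For (b), let $b$ be the $t$th vector of the preceding list. Use $(z^A,z^B,y')=(b,0,y'_t)$ in the first half of the new list, and $(0,b,Qy'_t)$ in the second.

For (c), note that on $D'$ the forms $\ell A$ and $\ell B$ are bounded in absolute value by the zeroth coordinate. If $t\le M/2$, apply the induction hypothesis to $\ell A$ and use $y_t\le Y$:

$$\ell z\le\ell Az'+(Q+1)\beta\le\tfrac\delta2(\alpha+Q\beta)+\frac{y'}{y_t}+(Q+1)\beta\le\delta z_0+\frac{y'+3QY\beta}{y_t}\le\delta z_0+\frac y{y_t}.$$

If $t=M/2+s$ with $s\ge1$, then $\ell Az^A\le0$. Apply the hypothesis to $\ell B$ and use $y'\le y/R+Y\alpha$:

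$$\ell z\le\frac{\ell Bz'+\alpha}{Q}\le\tfrac\delta2z_0+\frac{(1+Y)\alpha}{Q}+\frac{y}{RQy'_s}\le\delta z_0+\frac y{y_t}.\qquad∎$$

**Theorem 5.2.** *For every $d\ge2$ there are a polytope $X\subset\mathbf R^n$, with $n=O(d^2)$ and $O(d^2)$ facets, and an infinitely differentiable function $f$ whose Hessian has all eigenvalues in $[-17d^2,-\frac12]$ everywhere, such that*

$$N(f,X)\ge2^d/3.$$

**Proof.** Apply Lemma 5.1 with $\delta=1/(8d)$ and a number $q\ge68d^2$ to be fixed below. Divide the coordinates $z_1,\dots,z_d$ by $\sqrt d$. Then $\|b^t\|=\sqrt2$, and $z_0\le\|z\|\le\sqrt2z_0$ on $D$. Put $r_t=1/y_t$ and $P=\{z:(z,1)\in C\}$. The set $P$ contains $0$ and all points $r_tb^t$.

For $j\le M-2$ write $\frac12(b^{j+1}+b^{j+2})=(1,\sigma)$, and put $\ell^j=(1-2/d,-\sigma)$. Then $\|\ell^j\|^2\le2$. The vectors $b^{j+1}$ and $b^{j+2}$ share $d-1$ signs, and if $b^s$ disagrees with $i$ of these, then $\ell^jb^s=(2i-1)/d$. This equals $-1/d$ for $s=j+1,j+2$, and is at least $1/d$ otherwise.

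Let $t\le j$. Apply Lemma 5.1(c), with index $t+1$, to the form $\frac12(z_0/d-\ell^jz)$. For $z\in P$ with $\|z\|\ge r_t$ we get

$$z_0/d-\ell^jz\le2\delta z_0+2r_{t+1}\le(2\delta+2\sqrt2/q)z_0,$$

and hence

$$\ell^jz\ge z_0/(2d).\tag{14}$$

The matrices $H_j=I+8d^2\ell^j(\ell^j)^{\mathrm T}$ have eigenvalues in $[1,1+16d^2]$. Fix a smooth $\chi:[0,1]\to[0,1]$ that is $0$ near $0$ and $1$ near $1$. Define $H(\lambda)=H_2$ for $\lambda\ge r_1$, and $H(\lambda)=H_{M-2}$ for $\lambda\le r_{M-3}$. For $r_t\le\lambda\le r_{t-1}$ with $2\le t\le M-3$, put

$$H(\lambda)=(1-\chi(\theta))H_t+\chi(\theta)H_{t+1},\qquad \theta=\frac{\ln(r_{t-1}/\lambda)}{\ln(r_{t-1}/r_t)}.$$

The function $\phi(z)=\frac12zH(\|z\|)z$ is smooth, being quadratic near $0$. The matrices $\lambda H'(\lambda)$ and $\lambda^2H''(\lambda)$ have norm $O(d^2/\ln q)$, uniformly in $\lambda$. We can therefore fix $q$ so large that, for all $z$,

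$$\|\phi_z-H(\|z\|)z\|\le\tfrac12\|z\|,\qquad\|\nabla^2\phi(z)-H(\|z\|)\|\le\tfrac12 .\tag{15}$$

The eigenvalues of $\nabla^2\phi$ then lie in $[\frac12,17d^2]$.

Let $X$ consist of the points $(z,\varepsilon\xi)$, where $\xi$ collects the auxiliary variables of a solution in Lemma 5.1(a) with $y=1$. Put

$$f(z,\zeta)=-\phi(z)-\tfrac12\|\zeta\|^2,$$

and choose $\varepsilon>0$ with $n\varepsilon^2<r_M^2/4$. The only maximizer of $f$ on $X$ is $(0,0)$.

We claim that if $x=(z,\zeta)\in X$ has $z_0\ge r_t$, with $t\le M-3$, then every point of $F(f_x)$ has zeroth coordinate greater than $r_{t+3}$.

Let $s\le t$ be the least index with $\|z\|\ge r_s$. Then $H(\|z\|)$ is a convex combination of $H_s$ and $H_{s+1}$. For $j=s,s+1$ we have $\ell^jb^{s+2}=-1/d$, so (14) gives

$$b^{s+2}H_jz\le2z_0-8d^2\cdot\frac1d\cdot\frac{z_0}{2d}=-2z_0 .$$

By (15), $-\phi_zb^{s+2}\ge z_0$. The form $-\phi_z$ thus takes a value of at least $z_0r_{t+2}$ at the point $r_{s+2}b^{s+2}\in P$. On the other hand, any $v\in P$ with $v_0\le r_{t+3}$ has

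$$-\phi_zv\le17d^2\|z\|\,\|v\|\le34d^2z_0r_{t+3}\le\tfrac12z_0r_{t+2}.$$

The difference is at least $r_M^2/2$. The auxiliary coordinates change each of the two values by at most $n\varepsilon^2<r_M^2/4$. This proves the claim.

Finally, move the origin of coordinates to a point of $X$ with $z=b^1$, keeping the names of the old coordinates. The initial step then uses the gradient at a point with $z_0=r_1$. By the claim and induction, $z_0>r_{3t+1}$ on $Z^t$ as long as $3t+1\le M$. Such a set $Z^t$ misses the maximizer, so $3N(f,X)\ge M$. ∎
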